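# Stability of the Block Structure of Matrix \*-Algebras and Jordan Algebras

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Kojima, Kojima and Hara [9, Theorem 5.4] classified the \*-subalgebras of the algebra $\mathcal M_n$ of real $n\times n$ matrices. After an orthogonal change of basis, each is a direct sum of repeated copies of full matrix algebras over $\mathbb R$, $\mathbb C$ or $\mathbb H$. This theorem underlies the block-diagonalization of semidefinite programs (SDPs) in [10, 12]. Permenter and Parrilo [13] showed that an SDP can be reduced further by using Jordan subalgebras of the space $\mathcal S_n$ of real symmetric matrices, whose structure is also known [3, 5]. These classifications require a subspace that is exactly closed under a product. The present paper considers

(a) whether the classification survives when the subspace is closed only up to an error $\varepsilon$, and

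(b) how the distance to an exact algebra depends on $n$.

The closest earlier work concerns the associative product over $\mathbb C$. Kitaev [8, Theorem 2.3] proved that a finite-dimensional space with a bilinear product satisfying the C\*-axioms up to a small $\varepsilon$ is $O(\varepsilon)$-isomorphic to a C\*-algebra, uniformly in the dimension. Ranard, Walter and Witteveen [15, Lemma 6.7] deduced that an approximate subalgebra of complex matrices is close to an exact one. To obtain a bilinear product, they assume a linear map of norm at most $1+\varepsilon$ from the ambient algebra onto the subspace. They note that it is not obvious how to obtain such a product for an arbitrary almost closed subspace. We need no such map. Our main concern is the Jordan product, for which the answer to (b) is different.

Throughout, $\|\cdot\|$ is the spectral norm and $|\cdot|$ is the Euclidean norm. For subspaces $\mathcal U,\mathcal V$ of matrices, put

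$$\operatorname{ex}(\mathcal U,\mathcal V)=\sup\{\operatorname{dist}(A,\mathcal V):A\in\mathcal U,\ \|A\|\le1\},$$
$$\operatorname{gap}(\mathcal U,\mathcal V)=\max\{\operatorname{ex}(\mathcal U,\mathcal V),\operatorname{ex}(\mathcal V,\mathcal U)\}.$$

We study two kinds of subspaces, both containing $I$.

(i) A subspace $\mathcal L\subset\mathcal S_n$ is *$\varepsilon$-closed* if $\operatorname{dist}(A^2,\mathcal L)\le\varepsilon\|A\|^2$ for all $A\in\mathcal L$.

(ii) A subspace $\mathcal T\subset\mathcal M_n$ is *$\varepsilon$-multiplicative* if it is closed under transposition and $\operatorname{dist}(AB,\mathcal T)\le\varepsilon\|A\|\|B\|$ for all $A,B\in\mathcal T$.

For $\varepsilon=0$ these are the *Jordan subalgebras* and the \*-subalgebras, respectively.

Two examples serve as building blocks. Let $\mathbb K\subset\mathcal M_h$ be a \*-subalgebra that is \*-isomorphic to $\mathbb R$, $\mathbb C$ or $\mathbb H$. The symmetric $r\times r$ block matrices with entries in $\mathbb K$ form a Jordan subalgebra $\mathcal H_r(\mathbb K)$ of $\mathcal S_{rh}$, called a *matrix block of rank $r$*. When $r=1$ we always take $\mathbb K=\mathbb RI$.

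Next, call a symmetric orthogonal matrix a *symmetry*. If $Z_1,\dots,Z_k\in\mathcal S_h$ are anticommuting symmetries, then $\operatorname{span}\{I,Z_1,\dots,Z_k\}$ is a Jordan subalgebra, called a *spin block with $k$ generators*. Its positive semidefinite elements form a second-order cone. Any $2\lfloor k/2\rfloor$ of the $Z_j$ generate over $\mathbb C$ a full matrix algebra of order $2^{\lfloor k/2\rfloor}$, so

$$k\le 2\log_2h+1. \tag{1}$$

Section 2 gives basic properties of $\varepsilon$-closed subspaces, including a topological lemma that produces projections.

Section 3 recovers all matrix blocks of rank other than two with error $O(\varepsilon)$, for $\varepsilon$ below an absolute constant and all $n$. The plan of alternately enlarging an algebra and reducing the error is taken from Kitaev [8]. Here each step uses only squares and the convexity of $\mathcal L$.

Section 4 treats the blocks of rank two and proves the main result, Theorem 4.1. With absolute constants $c,C>0$, it says the following.

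- If $\varepsilon\log_2(2n)\le c$, every $\varepsilon$-closed subspace of $\mathcal S_n$ is within gap $O(\varepsilon\log(2n))$ of a direct sum of matrix blocks and spin blocks. Only the spin blocks contribute the logarithm.
- If $\varepsilon\le c$, every $\varepsilon$-multiplicative subspace is within gap $C\varepsilon$ of a \*-subalgebra, whatever $n$ is.
- The logarithm is necessary. When $n\ge8$ is a power of two and $\varepsilon\log_2^2n$ is sufficiently small, the worst-case gap in the Jordan case has the exact order $\varepsilon\log n$.

For an SDP whose data matrices lie in an $\varepsilon$-closed subspace with $\varepsilon\log_2(2n)\le c$, this is a backward error bound. Projecting the data orthogonally onto the nearby Jordan subalgebra changes them by a relative amount $O(\varepsilon\log(2n))$, and the perturbed SDP reduces exactly to that subalgebra as in [13].

## 2. Basic Properties of $\varepsilon$-Closed Subspaces.

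Let $\mathcal L\subset\mathcal S_n$ be $\varepsilon$-closed, with $\varepsilon$ below a sufficiently small absolute constant. All constants in $O(\cdot)$ are absolute. For $X\in\mathcal S_n$ and a linear map $\Phi:\mathcal S_n\to\mathcal S_n$, put

$$d(X)=\operatorname{dist}(X,\mathcal L),\qquad d(\Phi)=\sup_A d(\Phi A),\qquad \nu(\Phi)=\sup_A\|\Phi A\|,$$

where $A$ ranges over the unit ball of $\mathcal L$. These are seminorms, and $d(\Phi)\le\nu(\Phi)\le\|\Phi\|$. We call $\Phi$ *stable* if $\|\Phi\|=O(1)$ and $d(\Phi)=O(\varepsilon)$. We write $\operatorname{Ad}g$ for the map $X\mapsto gXg^T$.

**Lemma 2.1.**

*(a) $d(\Phi X)\le\|\Phi\|d(X)+2d(\Phi)\|X\|$. Hence $d(\Phi\Psi)\le\|\Phi\|d(\Psi)+2d(\Phi)\|\Psi\|$.*

*(b) If $\|X\|=O(1)$, then the maps $\Phi(Y)=XY+YX$ and $\Phi=\operatorname{Ad}X$ satisfy $d(\Phi)=O(\varepsilon+d(X))$.*

*Proof:* A point $A\in\mathcal L$ nearest to $X$ has $\|A\|\le2\|X\|$. Writing $X=A+(X-A)$ gives (a). Polarization gives $d(AB+BA)\le4\varepsilon\|A\|\|B\|$ for $A,B\in\mathcal L$, which proves the first part of (b). The second part follows from (a) and the identity $XYX=2X\circ(X\circ Y)-X^2\circ Y$, where $X\circ Y=(XY+YX)/2$. ∎

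Thus sums and products of a bounded number of stable maps are stable. The next lemma keeps errors from accumulating in longer arguments.

**Lemma 2.2.** *If $\Pi^2=\Pi$ and $\nu(\Pi)\le1/2$, then $\nu(\Pi)\le(1+2\|\Pi\|)\,d(\Pi)$.*

*Proof:* For $A$ in the unit ball of $\mathcal L$, write $\Pi A=B+R$ with $B\in\mathcal L$ and $\|R\|\le d(\Pi)$. Then $\Pi A=\Pi B+\Pi R$, so

$$\nu(\Pi)\le\tfrac12\bigl(\nu(\Pi)+d(\Pi)\bigr)+\|\Pi\|\,d(\Pi).\qquad∎$$

For a Jordan subalgebra $\mathcal J$, let $\mathcal E_{\mathcal J}$ be the orthogonal projection of $\mathcal S_n$ onto $\mathcal J$ for the trace inner product.

**Lemma 2.3.** *The map $\mathcal E_{\mathcal J}$ is a contraction for the spectral norm. The unit ball of $\mathcal J$ is the convex hull of the symmetries in $\mathcal J$.*

*Proof:* The spectral projections of an element of $\mathcal J$ are polynomials in it, so they belong to $\mathcal J$. This gives the second assertion. Let $R$ be the spectral projection of $\mathcal E_{\mathcal J}X$ for an eigenvalue of largest modulus. Then $\|\mathcal E_{\mathcal J}X\|\operatorname{tr}R=|\operatorname{tr}(XR)|\le\|X\|\operatorname{tr}R$. ∎

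For a nonzero projection $P\in\mathcal S_n$, put $\tau_P(X)=\operatorname{tr}(PX)/\operatorname{tr}P$. The following lemma takes the place of the Lefschetz–Hopf argument in [8]. Its comparison of odd and even maps comes from the classical topological search for idempotents in real algebras (see [6]).

**Lemma 2.4.** *Let $P\ne0$ be a projection with $d(P)=O(\varepsilon)$, and let $\Pi X=PXP-\tau_P(X)P$. Then either $\nu(\Pi)=O(\varepsilon)$, or there is a projection $P'\preceq P$, different from $0$ and $P$, with $d(P')=O(\varepsilon)$.*

*Proof:* The map $\Pi$ is idempotent and stable, and $\|\Pi\|\le2$. By Lemma 2.2 we may assume $\nu(\Pi)>1/2$.

(i) Choose $1<p<\infty$ with $n^{1/p}\le2$. Let $\sigma:\mathcal S_n\to\mathcal L$ be the nearest point map for the Schatten $p$-norm. This norm is strictly convex, so $\sigma$ is continuous and odd. Moreover $\|X-\sigma(X)\|\le2d(X)$. Put

$$\Omega=\{A\in\mathcal L:\|A\|=1,\ \|A-\Pi A\|<1/10\}.$$

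If $\Pi Y=Y$ and $\|Y\|>100\,d(Y)$, then $\sigma(Y)/\|\sigma(Y)\|\in\Omega$. In particular $\Omega\ne\emptyset$. For $A\in\Omega$ and $t\in[0,1]$, define

$$Y_t(A)=\Pi\bigl((1-t)B+tB^2\bigr),\qquad B=\Pi A.$$

By Lemma 2.1, $d(Y_t(A))\le C_1\varepsilon$ with an absolute constant $C_1$.

(ii) Suppose that $\|Y_t(A)\|>100C_1\varepsilon$ for all $t$ and $A$. Then $f_t=\sigma(Y_t)/\|\sigma(Y_t)\|$ is a homotopy of maps $\Omega\to\Omega$, with $f_0$ odd and $f_1$ even.

Let $\pi:\Omega\to\bar\Omega=\Omega/\{\pm1\}$ be the double covering, and let $w\in H^1(\bar\Omega)$ be its characteristic class, with coefficients in $\mathbb Z/2$. The Gysin sequence [11, §12]

$$H^q(\bar\Omega)\xrightarrow{\ \pi^*\ }H^q(\Omega)\xrightarrow{\ \pi_!\ }H^q(\bar\Omega)\xrightarrow{\ \cup w\ }H^{q+1}(\bar\Omega)$$

is exact and is natural for odd maps. Since $\bar\Omega$ is a nonempty finite-dimensional manifold, there is a largest $q\ge0$ with $w^q\ne0$. By exactness $w^q=\pi_!\alpha$ for some $\alpha$. Naturality gives $\pi_!f_0^*\alpha=w^q\ne0$. But $f_1$ factors through $\pi$, so $\pi_!f_1^*\alpha=0$. This contradicts $f_0^*=f_1^*$.

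(iii) Hence $Y_t(A)=O(\varepsilon)$ for some $t$ and $A$. On the range of $P$, the matrix $B=\Pi A$ is traceless and has norm in $[0.9,1.1]$. Its extreme eigenvalues there satisfy $\lambda_+-\lambda_-\ge0.9$ and $|\lambda_++\lambda_-|\le1.1$. For a suitable constant $b$, the polynomial $\varphi(x)=tx^2+(1-t)x-b$ is $O(\varepsilon)$ on its spectrum.

The difference quotient of $\varphi$ at $\lambda_\pm$ gives $1-t+t(\lambda_++\lambda_-)=O(\varepsilon)$, so $t\ge1/3$. The affine function $\varphi(x)-t(x-\lambda_+)(x-\lambda_-)$ is $O(\varepsilon)$ at $\lambda_\pm$, hence also between them. Therefore every eigenvalue is within $O(\varepsilon)$ of $\lambda_+$ or $\lambda_-$. The spectral projection for the eigenvalues near $\lambda_+$ is

$$P'=(B-\lambda_-P)/(\lambda_+-\lambda_-)+O(\varepsilon),$$

and it has the required properties. ∎

## 3. Recovery of the Matrix Blocks.

A *standard algebra* is a Jordan subalgebra $\mathcal J$ together with a presentation, in some orthonormal basis, as a direct sum of matrix blocks. Its *frame* $P_1,\dots,P_m$ consists of the diagonal units $E_{ii}\otimes I$ of all its blocks. We attach the following objects to $\mathcal J$.

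- For $S\subset\{1,\dots,m\}$, let $P_S=\sum_{i\in S}P_i$ and $\Pi_{SS}X=P_SXP_S$. For disjoint $S,T$, let $\Pi_{ST}X=P_SXP_T+P_TXP_S$. For singletons we write $\Pi_{ij}$.
- For a block $a$ of rank two with frame projections $P_i,P_j$, let $\Delta_a=\Pi_{ij}$. For a set $R$ of such blocks, let $\Delta_R=\sum_{a\in R}\Delta_a$. Let $\Delta$ be the sum over all of them.
- Let $\mathcal J^\flat$ be obtained from $\mathcal J$ by replacing each block of rank two by the span of its two frame projections.

The maps $\Pi_{ST}$ are idempotent contractions. So is $\Delta_R$, because it is the product of one map $\Pi_{ST}$ and the average of $\operatorname{Ad}s$ over the symmetries $s$ that equal $\pm I$ on each block. If $\operatorname{ex}(\mathcal J,\mathcal L)=O(\varepsilon)$, Lemmas 2.1 and 2.3 therefore show that $\Pi_{ST}$, $\Delta_R$, $\mathcal E_{\mathcal J}$ and $\mathcal E_{\mathcal J^\flat}$ are stable, with constants independent of $S$, $T$ and $R$.

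**Theorem 3.1.** *Let $\mathcal L\subset\mathcal S_n$ be $\varepsilon$-closed, with $\varepsilon>0$ below an absolute constant. There is a standard algebra $\mathcal J_0$ with $\operatorname{ex}(\mathcal J_0,\mathcal L)=O(\varepsilon)$ such that every $A\in\mathcal L$ with $\|A\|\le1$ satisfies*

$$P_iAP_i=\tau_{P_i}(A)P_i+O(\varepsilon), \tag{2}$$
$$(\Pi_{ij}A)^2=\|\Pi_{ij}A\|^2(P_i+P_j)+O(\varepsilon)\qquad(i\ne j), \tag{3}$$
$$A=\mathcal E_{\mathcal J_0^\flat}A+\Delta A+O(\varepsilon). \tag{4}$$

*In particular, if $\mathcal J_0$ has no block of rank two, then $\operatorname{gap}(\mathcal L,\mathcal J_0)=O(\varepsilon)$.*

The proof uses two lemmas. The first follows Radjavi's factorization of unitary matrices into symmetries [14].

**Lemma 3.2.** *For a block $\mathcal H_r(\mathbb K)$ of a standard algebra $\mathcal J$, take the group $O(r)$, $\{g\in U(r):\det g=\pm1\}$ or $Sp(r)$, according as $\mathbb K\cong\mathbb R$, $\mathbb C$ or $\mathbb H$. Let $G\subset O(n)$ be the product of these groups. Then $G$ contains all symmetries of $\mathcal J$, and each element of $G$ is a product of eight of them. Each factor of $G$ is transitive on the unit sphere of its space $\mathbb K^r$.*

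*Proof:* Since $r\ge2$ in the complex and quaternion cases, only the factorization needs proof. As $I$ is a symmetry, it suffices to use at most eight factors in one block. In the real case, the normal form by plane rotations gives a product of two symmetries.

In the other cases, conjugate the element to $\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ with complex $\lambda_j$, and put $\mu_j=\lambda_1\cdots\lambda_j$. If $\mu_r=1$, this matrix equals

$$\operatorname{diag}(\mu_1,\bar\mu_1,\mu_3,\bar\mu_3,\dots)\operatorname{diag}(1,\mu_2,\bar\mu_2,\dots).$$

Each factor is a product of two symmetries, since

$$\begin{pmatrix}\mu&0\\0&\bar\mu\end{pmatrix}=\begin{pmatrix}0&\mu\\\bar\mu&0\end{pmatrix}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

In general there is an additional factor $\operatorname{diag}(\mu_r,1,\dots,1)$. Over $\mathbb C$ it is a symmetry. Over $\mathbb H$, choose a complex $\mu$ with $\mu^2=\mu_r$ and write it as $\operatorname{diag}(\mu,\bar\mu,1,\dots)\operatorname{diag}(\mu,\mu,1,\dots)$. These two matrices are conjugate in $Sp(r)$, so four more symmetries suffice. ∎

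The second lemma adapts the averaging method of Kazhdan [7]. Related arguments for associative algebras appear in [2, 4, 8].

**Lemma 3.3.** *There are absolute constants $\delta_0,C_0>0$ with the following property. Let $\mathcal L$ be $\varepsilon$-closed with $0\le\varepsilon\le\delta_0$, and let $\mathcal J$ be standard with $\operatorname{ex}(\mathcal J,\mathcal L)\le\delta\le\delta_0$. Then some orthogonal matrix $Q$ satisfies*

$$\|Q-I\|\le C_0\delta,\qquad\operatorname{ex}(Q\mathcal JQ^T,\mathcal L)\le C_0(\varepsilon+\delta^2).$$

*Proof:* We may assume $\delta>0$. Put $\varepsilon'=\varepsilon+\delta^2$.

(i) For a symmetry $s\in\mathcal J$, choose $A\in\mathcal L$ with $\|A-s\|\le\delta$, and let $s'=\operatorname{sgn}A$. This is a symmetry with $\|s'-s\|\le2\delta$ and $s'=(3A-A^3)/2+O(\delta^2)$. Hence $d(s')$ and $d(\operatorname{Ad}s')$ are $O(\varepsilon')$.

(ii) By Lemma 3.2, each $g\in G$ is within $O(\delta)$ of a product $\tilde g$ of eight matrices $s'$. Using a finite $\delta$-net in $G$, we take $g\mapsto\tilde g$ to be a Borel map with finitely many values. Write $\tilde g=(I+k_g)g$. Then $k_g=O(\delta)$, and orthogonality gives $k_g+k_g^T=O(\delta^2)$. Let $K$ be the skew-symmetric part of the Haar average $\int_Gk_g\,dg$, and let $Q=e^K$.

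Fix $h\in G$ and consider

$$u_g=\widetilde{hg}\,\tilde g^{-1}=h+k_{hg}h-hk_g+O(\delta^2).$$

This is a product of sixteen matrices $s'$, so $d(\operatorname{Ad}u_g)=O(\varepsilon')$. The difference $u_g-QhQ^T$ is $O(\delta)$. By invariance of the Haar measure, its average is $O(\delta^2)$. Consequently

$$\int_G\operatorname{Ad}u_g\,dg=\operatorname{Ad}(QhQ^T)+O(\delta^2).$$

Since $d$ is a seminorm, $d(\operatorname{Ad}(QhQ^T))=O(\varepsilon')$.

(iii) Let $s\in\mathcal J$ be a symmetry, $t=QsQ^T$ and $z=s'-t=O(\delta)$. From $(t+z)^2=t^2=I$ we get $s'+ts't=2t-tz^2$. Both terms on the left are within $O(\varepsilon')$ of $\mathcal L$, by (i) and (ii). Thus $d(t)=O(\varepsilon')$, and Lemma 2.3 finishes the proof. ∎

*Proof of Theorem 3.1:* The *type* of a standard algebra is $(m,t_{\mathbb H},t_{\mathbb C},t_{\mathbb R})$. Here $m$ is the size of the frame, and $t_{\mathbb K}$ is the sum of $r(r-1)/2$ over the blocks whose coefficient algebra is isomorphic to $\mathbb K$. Among the standard algebras with $\operatorname{ex}(\mathcal J,\mathcal L)\le2C_0\varepsilon$, which include $\mathbb RI$, choose $\mathcal J_0$ of lexicographically largest type.

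In each of steps (i)–(iii), failure of the claim will produce a standard algebra $\mathcal J'$ of larger type with $\operatorname{ex}(\mathcal J',\mathcal L)\le C'\varepsilon$, where $C'$ is absolute. For small $\varepsilon$ this is impossible, because Lemma 3.3 improves the bound to $C_0(\varepsilon+C'^2\varepsilon^2)\le2C_0\varepsilon$ for a conjugate of $\mathcal J'$.

(i) We claim that (2) holds. Otherwise Lemma 2.4 gives a proper nonzero subprojection $P'$ of some $P_i$ with $d(P')=O(\varepsilon)$. Take $\mathcal J'=\operatorname{span}\{P_1,\dots,P_m,P'\}$, whose frame has size $m+1$. Each element of its unit ball is $D+yP'$ with $D\in\mathcal J_0$, $\|D\|\le1$ and $|y|\le2$. So $\operatorname{ex}(\mathcal J',\mathcal L)=O(\varepsilon)$, and the claim follows.

Formula (2) extends to every $X$ with $\|X\|=O(1)$ and $d(X)=O(\varepsilon)$. Apply it to $X=(\Pi_{ij}A)^2$. This matrix consists of two positive semidefinite diagonal blocks, each of norm $\|\Pi_{ij}A\|^2$. This gives (3).

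(ii) We claim that $\nu(\Pi_{ij})\le1/2$ when $P_i$ and $P_j$ belong to different blocks $\mathcal H_r(\mathbb K)$ and $\mathcal H_{r'}(\mathbb K')$. Suppose not. We may assume $(\dim\mathbb K,r)\ge(\dim\mathbb K',r')$ lexicographically. Choose $A$ in the unit ball of $\mathcal L$ with $\|\Pi_{ij}A\|>1/2$, and let $W$ be the sign of $\Pi_{ij}A$ on the range of $P_i+P_j$, extended by zero. By (3),

$$\Pi_{ij}W=W,\qquad W^2=P_i+P_j,\qquad d(W)=O(\varepsilon).$$

Identify the range of $P_j$ with that of $P_i$ by means of $W$, and transfer $P_j$ to the first block. This defines $\mathcal J'$, in which the two blocks become $\mathcal H_{r+1}(\mathbb K)$ and $\mathcal H_{r'-1}(\mathbb K')$. The second is absent if $r'=1$. The frame is unchanged, $t_{\mathbb K}$ gains $r$, and $t_{\mathbb K'}$ loses $r'-1$. Hence the type increases.

Let $X\in\mathcal J'$ with $\|X\|\le1$. The matrix $P_jXP_j+(I-P_j)X(I-P_j)$ lies in the unit ball of $\mathcal J_0$. The rest of $X$ consists of a new column $x\in\mathbb K^r$, with $|x|\le1$, and its transpose. By Lemma 3.2 it equals $|x|\,gWg^T$ for some $g\in G$ acting only on the old block $\mathcal H_r(\mathbb K)$. The map $\operatorname{Ad}g$ is stable, because $g$ is a product of eight symmetries of $\mathcal J_0$. Thus $\operatorname{ex}(\mathcal J',\mathcal L)=O(\varepsilon)$, and the claim follows.

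(iii) We claim that $\nu((1-\mathcal E_{\mathcal J_0})\Pi_{ij})\le1/2$ when $i\ne j$ belong to one block $\mathcal H_r(\mathbb K)$ with $r\ge3$. Number these indices $1,2$, and let $3$ be another index in the block. Write $F_{pq}(x)=E_{pq}\otimes x+E_{qp}\otimes x^T$, so that

$$F_{13}(x)F_{32}(y)+F_{32}(y)F_{13}(x)=F_{12}(xy). \tag{5}$$

If the claim fails, there is a matrix $b$ orthogonal to $\mathbb K$ with $\|b\|=1$ and $d(F_{12}(b))=O(\varepsilon)$. Apply the extended form of (2) to $F_{12}(b)^2$ and to $F_{12}(b)\circ F_{12}(x)$. Since $\operatorname{tr}(bx^T)=0$ for $x\in\mathbb K$, we obtain

$$b^Tb=I+O(\varepsilon),\qquad bx^T+xb^T=O(\varepsilon)\quad(x\in\mathbb K,\ \|x\|=1).$$

So, up to $O(\varepsilon)$, the matrix $b$ is skew-symmetric and anticommutes with the imaginary units of $\mathbb K$. This excludes $\mathbb K\cong\mathbb H$, since anticommuting with two units forces $b$ to commute with their product, up to $O(\varepsilon)$.

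Let $b_1$ be the skew-symmetric part of $b$. If $\mathbb K\cong\mathbb C$, with imaginary unit $x$, replace $b_1$ by $(b_1+xb_1x)/2$, which is skew-symmetric and anticommutes with $x$. In both remaining cases,

$$l=b_1(b_1^Tb_1)^{-1/2}=b+O(\varepsilon)$$

is skew-symmetric and orthogonal. The space $\mathbb K'=\mathbb K+\mathbb Kl$ is a \*-algebra isomorphic to $\mathbb C$ if $\mathbb K\cong\mathbb R$, and to $\mathbb H$ if $\mathbb K\cong\mathbb C$.

We have $d(F_{12}(l))=O(\varepsilon)$. The transposition of indices $1$ and $3$ is a symmetry of $\mathcal J_0$, so $d(F_{32}(l))=O(\varepsilon)$. By (5), $d(F_{12}(yl))=O(\varepsilon)$ for all $y$ in the unit ball of $\mathbb K$. Define $\mathcal J'$ by replacing the block with $\mathcal H_2(\mathbb K')$ and $r-2$ blocks of rank one. Then $\operatorname{ex}(\mathcal J',\mathcal L)=O(\varepsilon)$. The type increases, since $t_{\mathbb K'}$ gains one and the entries before it do not change. This proves the claim.

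(iv) Let $\Theta=1-\mathcal E_{\mathcal J_0^\flat}-\Delta$. This is an orthogonal projection for the trace inner product. It commutes with each $\Pi_{ST}$, because $\Pi_{ST}$ is self-adjoint, preserves $\mathcal J_0^\flat$ and commutes with $\Delta$. The maps $\Theta\Pi_{ST}$ are therefore idempotent, and they are stable with uniform constants. Lemma 2.2 gives one absolute constant $C_2$ such that

$$\nu(\Theta\Pi_{ST})\le1/2\quad\Longrightarrow\quad\nu(\Theta\Pi_{ST})\le C_2\varepsilon. \tag{6}$$

For singletons $S,T$, the hypothesis of (6) holds by (i)–(iii) and the identity $\Theta\Delta_a=0$. Every other $\Pi_{ST}$ with nonempty $S,T$ is a sum of at most three such maps with smaller $|S|+|T|$. If $3C_2\varepsilon\le1/2$, induction and (6) give $\nu(\Theta\Pi_{ST})\le C_2\varepsilon$ in all cases. The case $S=T=\{1,\dots,m\}$ is (4). ∎

## 4. Stability of the Classification.

**Theorem 4.1.** *There are absolute constants $c,C>0$ for which the following assertions hold for $\varepsilon>0$.*

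*(A) Let $\mathcal L\subset\mathcal S_n$ be $\varepsilon$-closed, with $\varepsilon\log_2(2n)\le c$. There is a Jordan subalgebra $\mathcal J$, which in some orthonormal basis is a direct sum of matrix blocks and spin blocks, such that*

$$\operatorname{gap}(\mathcal L,\mathcal J)\le C\kappa\varepsilon.$$

*Here $\kappa\le2\log_2n+1$ is the largest number of generators of these spin blocks, and $\kappa=1$ if there are none.*

*(B) Let $\mathcal T\subset\mathcal M_n$ be $\varepsilon$-multiplicative, with $\varepsilon\le c$. There is a \*-subalgebra $\mathcal T'$ with $\operatorname{gap}(\mathcal T,\mathcal T')\le C\varepsilon$. The same holds for complex subspaces and complex \*-subalgebras of $\mathcal M_n(\mathbb C)$, with the adjoint in place of the transpose.*

*(C) Let $n\ge8$ be a power of two, and let $\varepsilon\le c$. There is an $\varepsilon$-closed subspace $\mathcal L\subset\mathcal S_n$ such that every Jordan subalgebra $\mathcal J\subset\mathcal S_n$ satisfies*

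$$\operatorname{gap}(\mathcal L,\mathcal J)\ge c\min\{\varepsilon\log_2n,\ \sqrt\varepsilon\}.$$

Two lemmas on blocks of rank two come first. Chao, Reichardt, Sutherland and Vidick [1] correct almost commuting qubit operators by successive block-diagonalization, with a loss linear in their number. Lemma 4.2 uses that method, with estimates that hold for all linear combinations of the generators.

**Lemma 4.2.** *Let $\gamma:\mathbb R^k\to\mathcal S_h$ be linear, with $\|\gamma(v)^2-|v|^2I\|\le\mu|v|^2$ and $k\mu\le1/36$. There is a linear map $\zeta:\mathbb R^k\to\mathcal S_h$ such that*

$$\zeta(v)^2=|v|^2I,\qquad\|\zeta(v)-\gamma(v)\|\le8k\mu|v|.$$

*Any symmetry that anticommutes with all $\gamma(v)$ also anticommutes with all $\zeta(v)$.*

*Proof:* Let $V_j=\operatorname{span}\{e_{j+1},\dots,e_k\}$. Starting with $\gamma_0=\gamma$, we construct anticommuting symmetries $Z_1,\dots,Z_j$ and a linear map $\gamma_j$ on $V_j$ whose values anticommute with them, such that

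$$\mu_j:=\sup_{v\in V_j,\,|v|\le1}\bigl\|\gamma_j(v)^2-|v|^2I\bigr\|\le\mu+36j\mu^2\le2\mu.$$

Given $\gamma_j$, put $Z=Z_{j+1}=\operatorname{sgn}\gamma_j(e_{j+1})$, so that $\|Z-\gamma_j(e_{j+1})\|\le\mu_j$. For $v\in V_{j+1}$, put

$$\gamma_{j+1}(v)=\tfrac12\bigl(\gamma_j(v)-Z\gamma_j(v)Z\bigr),\qquad Y(v)=\tfrac12\bigl(\gamma_j(v)+Z\gamma_j(v)Z\bigr).$$

Then $\gamma_{j+1}(v)$ anticommutes with $Z$. A symmetry that anticommutes with all values of $\gamma_j$ also anticommutes with $Z$ and with $\gamma_{j+1}(v)$.

Let $|v|=1$. By polarization, the anticommutator of $\gamma_j(v)$ and $\gamma_j(e_{j+1})$ has norm at most $2\mu_j$. As $\|\gamma_j(v)\|\le2$, it follows that $\|Y(v)\|\le3\mu_j$. The identity

$$\tfrac12\bigl(\gamma_j(v)^2+Z\gamma_j(v)^2Z\bigr)=\gamma_{j+1}(v)^2+Y(v)^2$$

now gives $\mu_{j+1}\le\mu_j+9\mu_j^2$, which completes the induction.

Let $\zeta(v)=\sum_jv_jZ_j$. When $j$ increases by one, the matrix $\sum_{i\le j}v_iZ_i+\gamma_j(\sum_{i>j}v_ie_i)$ changes by at most $4\mu_j|v|\le8\mu|v|$. Summing over $j$ proves the estimate. ∎

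**Lemma 4.3.** *Let $\mathcal L$ and $\mathcal J_0$ be as in Theorem 3.1, and let $\varepsilon\log_2(2n)$ be below a sufficiently small absolute constant. Let $a$ be a block of rank two with frame projections $P,P'$. There is a subspace $\mathcal V_a$ of the range of $\Delta_a$ such that $\mathbb RP+\mathbb RP'+\mathcal V_a$ is a spin block on the range of $P+P'$, with $\kappa_a=1+\dim\mathcal V_a$ generators, and*

$$\operatorname{ex}(\mathcal V_a,\mathcal L)=O(\kappa_a\varepsilon),\qquad\operatorname{dist}(\Delta_aA,\mathcal V_a)=O(\kappa_a\varepsilon)\|A\|\quad(A\in\mathcal L).$$

*Proof:* On the range of $\Delta_a$ use the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)/\operatorname{tr}(P+P')$, for which $\langle X,X\rangle\le\|X\|^2$. By (3),

$$(\Delta_aA)^2=\langle\Delta_aA,\Delta_aA\rangle(P+P')+O(\varepsilon)\|A\|^2\qquad(A\in\mathcal L). \tag{7}$$

(i) Let $M$ be an absolute constant, to be fixed in (ii). Choose a longest list $A_1,\dots,A_k\in\mathcal L$, subject to $0\le k\le2\log_2(2n)$, such that the $\Delta_aA_i$ are orthonormal and $\|A_i-\Delta_aA_i\|\le M\varepsilon$. Put $A(v)=\sum_iv_iA_i$ and $\gamma(v)=\Delta_aA(v)$. By (7),

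$$\|A(v)\|\le\|\gamma(v)\|+M\sqrt k\,\varepsilon|v|\le(1+M\sqrt k\,\varepsilon)|v|+O(\sqrt\varepsilon)\|A(v)\|.$$

Hence $\|A(v)\|\le2|v|$, provided $\varepsilon\log_2(2n)$ is small in terms of $M$. The estimates below use the matrices $A_i$ only through this bound and orthonormality, so their constants do not depend on $M$.

We have $d(\gamma(v))=O(\varepsilon)|v|$. By (7), Lemma 4.2 applies to $\gamma$ on the range of $P+P'$, with $\mu=O(\varepsilon)$. Let $\mathcal V_a$ be the range of the resulting map $\zeta$. Its elements anticommute with $P-P'$. So $\mathcal V_a$ lies in the range of $\Delta_a$, and we obtain a spin block with $k+1$ generators. Also $\operatorname{ex}(\mathcal V_a,\mathcal L)=O(\kappa_a\varepsilon)$. By (1), $k\le2\log_2n$, so a list of length $k+1$ would still be allowed.

(ii) For $X\in\mathcal S_n$, put $v_X=(\langle\Delta_aX,\Delta_aA_i\rangle)_{i\le k}$ and $\Theta X=\Delta_aX-\gamma(v_X)$. Then $|v_X|\le\|X\|$, $\Theta^2=\Theta$ and $\|\Theta\|\le3$. For $A\in\mathcal L$ we have $\Theta A=\Delta_a(A-A(v_A))$, so $\Theta$ is stable.

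Suppose that $Y=\Theta A$ has norm greater than $1/2$ for some $A$ in the unit ball of $\mathcal L$. Choose $B\in\mathcal L$ with $B=Y+O(\varepsilon)$. Since $v_Y=0$, we have $v_B=O(\varepsilon)$. Thus $B'=B-A(v_B)\in\mathcal L$ satisfies

$$B'=Y+O(\varepsilon),\qquad v_{B'}=0,\qquad\|B'-\Delta_aB'\|\le C_3\varepsilon,$$

where $C_3$ does not depend on $M$. By (7), $\langle\Delta_aB',\Delta_aB'\rangle\ge1/9$. With $M=3C_3$, a multiple of $B'$ extends the list, which is a contradiction.

Therefore $\nu(\Theta)\le1/2$, and Lemma 2.2 gives $\nu(\Theta)=O(\varepsilon)$. It follows that $\Delta_aA=\zeta(v_A)+O(\kappa_a\varepsilon)\|A\|$ for all $A\in\mathcal L$. ∎

*Proof of Theorem 4.1 (A):* Take $\mathcal J_0$ from Theorem 3.1 and the spaces $\mathcal V_a$ from Lemma 4.3. The algebra

$$\mathcal J=\mathcal J_0^\flat+\sum_a\mathcal V_a$$

has the stated form, and (1) bounds $\kappa$. For a set $R$ of blocks of rank two, let $\mathcal V_R=\sum_{a\in R}\mathcal V_a$ and $e_R=\operatorname{ex}(\mathcal V_R,\mathcal L)$. The norm of a block diagonal matrix is the largest norm of its blocks. Hence there is one number $\lambda=O(\kappa\varepsilon)$ such that, for all $a$, all $R$ and all $A\in\mathcal L$,

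$$e_{\{a\}}\le\lambda,\qquad d(\Delta_R)\le\lambda,\qquad\operatorname{dist}(\Delta_RA,\mathcal V_R)\le\lambda\|A\|.$$

For small $c$ we have $\lambda\le1/36$. By (4), $\operatorname{ex}(\mathcal L,\mathcal J)=O(\kappa\varepsilon)$.

For the opposite direction, let $X\in\mathcal V_R$ with $\|X\|\le1$. Choose $A\in\mathcal L$ with $\|X-A\|\le e_R$, so that $\|A\|\le2$. Choose $Y\in\mathcal V_R$ with $\|\Delta_RA-Y\|\le2\lambda$. Then $d(Y)\le4\lambda$, and $X-Y\in\mathcal V_R$ has norm at most $e_R+2\lambda$. Consequently

$$e_R\le4\lambda+e_R(e_R+2\lambda).$$

So $e_R\le1/4$ implies $e_R\le8\lambda$. Since $e_{R\cup\{a\}}\le e_R+\lambda$ and $9\lambda\le1/4$, induction gives $e_R\le8\lambda$ for every $R$. Finally, each $X\in\mathcal J$ equals $\mathcal E_{\mathcal J_0^\flat}X+\Delta X$, and both maps are contractions. Thus $\operatorname{ex}(\mathcal J,\mathcal L)=O(\kappa\varepsilon)$. ∎

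*Proof of Theorem 4.1 (B):* Let $\mathcal L\subset\mathcal S_{3n}$ consist of the symmetric $3\times3$ block matrices with entries in $\mathcal T$. It is $9\varepsilon$-closed and contains the standard algebra $\mathcal D=\mathcal S_3\otimes I$. Take $\mathcal J_0$ from Theorem 3.1.

(i) Suppose that $\mathcal J_0$ has a block $a$ of rank two, with frame projections $P,P'$, and put $Z=P+P'$. By (4), $Z$ commutes with the unit ball of $\mathcal L$ up to $O(\varepsilon)$. The projections $R_i=E_{ii}\otimes I$ $(i=1,2,3)$ are interchanged by symmetries of $\mathcal D$. Hence the three numbers $\|ZR_i\|$ agree up to $O(\varepsilon)$. Their sum is at least $1$, so each is at least $1/4$.

Let $A=R_1-R_3$. By (2),

$$ZAZ=\alpha Z+\beta(P-P')+\Delta_aA+O(\varepsilon)$$

with $|\alpha|,|\beta|\le1$. The matrices $P-P'$ and $\Delta_aA$ anticommute. By (3), the polynomial $\varphi(x)=(x-\alpha)^2-\beta^2-\|\Delta_aA\|^2$ therefore satisfies $Z\varphi(A)=O(\varepsilon)$. Multiplication by the $R_i$ shows that $\varphi(1)$, $\varphi(0)$ and $\varphi(-1)$ are $O(\varepsilon)$. This contradicts $\varphi(1)-2\varphi(0)+\varphi(-1)=2$. So there is no block of rank two, and $\operatorname{gap}(\mathcal L,\mathcal J_0)=O(\varepsilon)$.

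(ii) In particular $\operatorname{ex}(\mathcal D,\mathcal J_0)=O(\varepsilon)$. Apply Lemma 3.3 repeatedly to $\mathcal D$ and the $0$-closed space $\mathcal J_0$. The successive errors satisfy $\delta_{j+1}=C_0\delta_j^2\le\delta_j/2$. The products of the conjugating matrices therefore converge to an orthogonal matrix $Q=I+O(\varepsilon)$ with $Q\mathcal DQ^T\subset\mathcal J_0$. Then $\mathcal J=Q^T\mathcal J_0Q$ contains $\mathcal D$, and $\operatorname{gap}(\mathcal L,\mathcal J)=O(\varepsilon)$. Put

$$\mathcal T'=\{x\in\mathcal M_n:F_{12}(x)\in\mathcal J\}.$$

Since $\mathcal J$ is invariant under permutations of the three indices, any $F_{ij}$ with $i\ne j$ defines the same space. So $\mathcal T'$ is closed under transposition and, by (5), under multiplication. It contains $I$. Moreover $\mathcal J$ is invariant under $X\mapsto R_1XR_2+R_2XR_1$. Hence $\mathcal T'$ is the set of $(1,2)$ entries of $\mathcal J$, just as $\mathcal T$ is the set of $(1,2)$ entries of $\mathcal L$. As $F_{12}$ is an isometry, $\operatorname{gap}(\mathcal T,\mathcal T')=O(\varepsilon)$.

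(iii) In the complex case, regard $\mathcal T$ as a subspace of $\mathcal M_{2n}$ and construct $\mathcal T'$ as above. The real matrix $J$ of multiplication by $i$ belongs to $\mathcal T$ and commutes with it. Choose an element of $\mathcal T'$ within $O(\varepsilon)$ of $J$, and average its conjugates over the group of orthogonal matrices in $\mathcal T'$. This group spans $\mathcal T'$, so the average is central in $\mathcal T'$. It is still within $O(\varepsilon)$ of $J$.

The orthogonal polar factor $J'$ of its skew-symmetric part is central in $\mathcal T'$, with $J'^2=-I$ and $J'=J+O(\varepsilon)$. The orthogonal polar factor $Q'$ of $(I-JJ')/2$ satisfies $Q'=I+O(\varepsilon)$ and $Q'J'=JQ'$. Thus $J$ is a central element of $Q'\mathcal T'Q'^T$, which is the required complex \*-subalgebra. ∎

The example for (C) is an anticommuting version of the phase-twisted qubits used for the lower bound in [1], and the comparison of two long products also follows that paper. We must in addition control all linear combinations, and exclude all nearby Jordan subalgebras.

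*Proof of Theorem 4.1 (C):* Put

$$k=\min\bigl\{\lfloor(\log_2n-1)/2\rfloor,\ \lfloor\varepsilon^{-1/2}\rfloor\bigr\}.$$

Then $k\ge1$, $\varepsilon k^2\le1$, and $k\varepsilon\ge\frac14\min\{\varepsilon\log_2n,\sqrt\varepsilon\}$.

(i) Let $\Lambda$ be the exterior algebra of $\mathbb C^k$ with its usual inner product, and let $N$ be its degree operator. For $u\in\mathbb R^k$, exterior multiplication $a(u)$ satisfies $a(u)^2=0$ and $a(u)a(u)^*+a(u)^*a(u)=|u|^2I$. Put $D=e^{i(\pi+\varepsilon)N}$ and $\alpha(u)=a(u)+a(u)^*$. For $w=(u,v)\in\mathbb R^{2k}$, define a Hermitian operator on $\Lambda\otimes\Lambda$ by

$$\gamma(w)=\alpha(u)\otimes I+\beta(v),\qquad\beta(v)=D\otimes a(v)+D^*\otimes a(v)^*.$$

We have $\alpha(u)^2=|u|^2I$ and $\beta(v)^2=|v|^2I$. From $Da(u)D^*=-e^{i\varepsilon}a(u)$ we get $\|\alpha(u)D+D\alpha(u)\|=|1-e^{i\varepsilon}||u|$. The operator $\gamma(w)^2-|w|^2I$ is the sum of $(\alpha(u)D+D\alpha(u))\otimes a(v)$ and its adjoint. So it is traceless, as is $\gamma(w)$, and

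$$\|\gamma(w)^2-|w|^2I\|\le2\varepsilon|u||v|\le\varepsilon|w|^2. \tag{8}$$

Regard $\gamma(w)$ as a real symmetric matrix of order $2\cdot4^k$, and repeat it along the diagonal to reach order $n$. Let $\mathcal L=\mathbb RI+\gamma(\mathbb R^{2k})$. For $A=tI+\gamma(w)$ we have $\|A\|^2\ge\operatorname{tr}(A^2)/n=t^2+|w|^2$. By (8), $\mathcal L$ is $\varepsilon$-closed.

(ii) Each $\gamma(e_j)$ is a symmetry. Put $U=\gamma(e_1)\cdots\gamma(e_k)$ and $W=\gamma(e_{k+1})\cdots\gamma(e_{2k})$. With $\omega=e_1\wedge\dots\wedge e_k\in\Lambda$, we have

$$UW(1\otimes1)=\omega\otimes\omega,\qquad WU(1\otimes1)=D^k\omega\otimes\omega=(-1)^ke^{i\varepsilon k^2}\omega\otimes\omega.$$

Thus $\|UW-(-1)^kWU\|\ge|1-e^{i\varepsilon k^2}|\ge\varepsilon k^2/2$. The same expression vanishes for anticommuting symmetries $Z_1,\dots,Z_{2k}\in\mathcal S_n$. Each of its two terms has $2k$ orthogonal factors, so any such symmetries satisfy

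$$\max_j\|Z_j-\gamma(e_j)\|\ge k\varepsilon/8. \tag{9}$$

(iii) Let $\mathcal J$ be a Jordan subalgebra and $\eta=\operatorname{gap}(\mathcal L,\mathcal J)$. We must show $k\varepsilon=O(\eta)$. Since $k\varepsilon\le1$, we may assume that $\eta$ is below a small absolute constant.

For $w\ne0$, (8) places the eigenvalues of $\gamma(w)$ within $\varepsilon|w|$ of $\pm|w|$. Exactly half are positive, because $w$ can be joined to $-w$ in $\mathbb R^{2k}\setminus\{0\}$. A symmetry $s\in\mathcal J$ is within $\eta$ of some $tI+\gamma(w)$ with $|w|\le2$. By Weyl's inequality, the upper half of the eigenvalues of $s$ lies in an interval of length $O(\eta+\varepsilon)$, and so does the lower half. Hence $s=\pm I$ or $\operatorname{tr}s=0$. So every projection in $\mathcal J$ other than $0$ and $I$ has rank $n/2$. It follows that every traceless element of $\mathcal J$ has a scalar square.

The matrix $\zeta(w)=\mathcal E_{\mathcal J}\gamma(w)$ is traceless, and Lemma 2.3 gives $\zeta(w)=\gamma(w)+O(\eta)|w|$. Therefore $\zeta(w)^2=(w^THw)I$ for a symmetric matrix $H$. Taking traces gives $H=I+O(\eta)$. The matrices $Z_j=\zeta(H^{-1/2}e_j)$ are anticommuting symmetries with $Z_j=\gamma(e_j)+O(\eta)$. Now (9) gives $k\varepsilon=O(\eta)$. ∎

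**Remark.** For $n\ge8$ a power of two, the bounds in (A) and (C) have the same order when $\varepsilon\log_2^2n$ is sufficiently small. Part (C) also excludes, in the Jordan case, any bound $o(\sqrt\varepsilon)$ that is uniform in $n$. We do not know whether a uniform bound $O(\sqrt\varepsilon)$ holds. When $\varepsilon$ is small but $\varepsilon\log_2(2n)>c$, our positive result for the Jordan case is limited to Theorem 3.1.
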